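# What Unselected Contexts Are Worth: The Batch Complexity of Greedy Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many linear contextual bandit algorithms play greedily with respect to a randomized estimator, and some build this estimator from the contexts of all arms. We determine what the unselected contexts are worth to such algorithms. With $N$ arms, dimension $d$, horizon $T$ and i.i.d. context sets, let

$$H=\min\big\{\sqrt N,\ \sqrt d,\ (d\log T)^{1/3},\ \log (NT)\big\}.$$

We give an algorithm that records only the selected contexts and attains the minimax regret $\tilde O(\sqrt{dT\min\{d,\log N\}})$ with $O(H(\log\log T)^3)$ batches. We prove that every greedy algorithm with this information needs $\Omega(H/\log\log T)$ batches to avoid nearly linear regret. For $N\ge T^2$, the lower bound holds even if the Gram matrix of all arms is revealed. If the unselected contexts themselves are stored, $O(\log\log T)$ batches suffice. The main tool is an inequality for Gaussian maxima along a decreasing chain of covariance matrices.

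## 1 INTRODUCTION

In a linear contextual bandit, a learner is repeatedly offered $N$ arms described by vectors in $\mathbb R^d$. It selects one and receives a noisy reward whose mean is linear in the selected vector. The rewards of the other arms stay hidden, although their contexts could be recorded.

A widely used family of algorithms explores through its estimator alone. The learner draws a vector $\theta_t$ and selects the arm whose context has the largest inner product with it. Linear Thompson sampling (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017) and perturbed-history exploration (Kveton et al., 2020) have this form. We call such algorithms *greedy*. They suit retrieval systems and combinatorial problems, where an index or a solver returns the best arm for a query and the other arms are never listed.

The `HyRan Bandit` of Kim, Paik and Oh (2023) is also greedy, but its estimator uses the Gram matrix of all arms. Its authors argue that the full contexts are needed to cope with adaptively collected data. Recording them can be much more expensive than recording the selected one, so we ask:

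*What does a greedy algorithm gain from the contexts of the arms that it did not select?*

It gains at most logarithmic factors in worst-case regret. What it saves is adaptivity, measured by the number of batches. The table gives the number of batches that is necessary and sufficient for near-minimax regret when $d\le T^{1/3}$. The middle column is tight up to powers of $\log\log T$.

| Regime | Selected contexts only | All contexts |
|---|---|---|
| $\min\{d,N\}\le\log^2T$ | $\sqrt{\min\{d,N\}}$ | $\log\log T$ |
| $d,N\ge \log^2T$ and $N\le \mathrm{poly}(T)$ | $\log T$ | $\log\log T$ |
| $d\ge\log^2T$ and $N\ge T$ | $\min\{\log N,(d\log T)^{1/3}\}$ | $\log\log T$ |

The contributions are the following.

- We propose `SMix Bandit`, a greedy algorithm whose perturbation is a scale mixture of Gaussians. From selected contexts alone, it attains near-minimax regret with $O(H(\log\log T)^3)$ batches on a fixed grid (Theorem 5.1).
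- We prove a lower bound of $\Omega(H/\log\log T)$ batches in all regimes. For $N\ge T^2$, it also covers estimators that use the Gram matrix of all arms, as `HyRan` does (Theorem 5.6).
- With stored contexts, the same algorithm needs $O(\log\log T)$ batches and at most two linear maximizations per context set (Theorem 5.2). This improves by a factor $\sqrt d$, up to logarithms, the regret known for such oracle-based batched algorithms.
- We show that errors measured only at selected contexts control a Gaussian maximum over all arms after $O(H)$ updates (Theorem 5.4). All four terms of $H$ come from this inequality.

## 2 RELATED WORKS

**Batched bandits.** Order $\log\log T$ batches are necessary for $\tilde O(\sqrt T)$ regret even without contexts (Gao et al., 2019). For i.i.d. contexts, this number suffices for near-minimax regret (Ruan et al., 2021; Zhang et al., 2021; Yu and Oh, 2026). Those algorithms inspect every arm and are not greedy. Hanna et al. (2023a) give a greedy algorithm with $\tilde O(d\sqrt T)$ regret that evaluates a net of $T^{\Omega(d)}$ parameters on past context sets. Hanna et al. (2023b) use polynomially many oracle calls and obtain $\tilde O(d^{3/2}\sqrt T)$. For linear Thompson sampling, Karbasi et al. (2021) obtain $\tilde O(d^{3/2}\sqrt T)$ regret with $O(N\log T)$ batches. We know of no earlier lower bound that separates selected contexts from all contexts.

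**Ideas that we use.** Gopalan (2026) obtains $O(d\sqrt T)$ regret for a fixed action set with a greedy algorithm that updates its covariance in every round. He freezes the sampling mean during a phase, and compares the estimation error with the perturbation by convexity. Our outer loop, Lemma 5.3 and Lemma A.2 follow his argument. Planning a design on stored contexts and replaying it is due to Zanette et al. (2021). Our lower bound hides a chain of random subspaces, as is done for parallel convex optimization (Nemirovski, 1994; Bubeck et al., 2019), where the exponent $1/3$ also appears.

**Estimators that use all contexts.** Unselected contexts enter the doubly robust estimators of Kim and Paik (2019), Kim et al. (2021) and Kim et al. (2023). The last paper states an $O(\sqrt{dT\log T})$ regret bound for `HyRan Bandit`. We do not use this bound, because it fails as stated: Section A.7 gives a two-armed instance with regret $T/4$.

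## 3 LINEAR CONTEXTUAL BANDIT PROBLEM

In round $t\in[T]$, the context set is $\mathcal X_t=(X_{1,t},\dots,X_{N,t})$, where $N\ge2$. The learner selects an arm $a_t$ with context $x_t:=X_{a_t,t}$ and receives $Y_t=x_t^\top\beta^*+\eta_t$. The regret is

$$R(T)=\sum_{t=1}^T\Big(\max_iX_{i,t}^\top\beta^*-x_t^\top\beta^*\Big).$$

A *greedy algorithm with $B$ batches* divides the rounds into at most $B$ intervals. At the start of each batch, it draws estimators $\theta_t$ for all remaining rounds from its log and its internal randomness. In round $t$, it selects the smallest index that maximizes $X_{i,t}^\top\theta_t$. The end of a batch may depend on the log collected so far, although our algorithms fix all batches in advance.

We compare three logs. In each round,

- the *selected log* records $(a_t,x_t,Y_t)$;
- the *Gram log* also records $\sum_iX_{i,t}X_{i,t}^\top$;
- the *full log* also records $\mathcal X_t$.

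The `HyRan` estimator is a randomized function of the Gram log, because its imputed rewards are linear in the contexts.

We write $L=\log T$, $m=\min\{d,2\log N\}$ and $\|x\|_A^2=x^\top Ax$, and $H$ is as in the abstract. The symbol $Z$ denotes a fresh standard Gaussian vector, and $C$ denotes an absolute constant that may change between lines. We assume that $d\le T$ and that $T$ exceeds an absolute constant.

## 4 PROPOSED METHODS

### 4.1 Scale Mixture (`SMix`) Estimator

Given a center $c$, an inflation $\lambda$ and a Gram matrix $V$, the estimator is

$$\theta=c+\zeta,\qquad \zeta=\lambda WV^{-1/2}Z, \tag{1}$$

where $W$ is independent of $Z$ and $\log W$ has density $\frac32e^{-3|s|}$. We have $\mathbb EW=9/8$ and $\mathbb EW^2\le2$. The law of $W$ changes little under rescaling: for every function $h\ge0$,

$$\mathbb Eh(aW)\le \max\{a,1/a\}^{3}\,\mathbb Eh(W)\qquad(a>0). \tag{2}$$

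Set $K=\lceil5H\rceil$ and $J=\lceil11\log L\rceil$. The following routine builds $V$ without using rewards.

> **Algorithm 1: Design$(c,\lambda,n)$**
>
> Start with $V=\kappa I$. In stage $j=1,\dots,J$, put $s_j=\lceil n^{1-2^{-j}}\rceil$ and repeat the following batch $JK$ times.
>
> 1. Draw $s_j$ independent estimators from (1).
> 2. Apply each one greedily to a new context set.
> 3. Add $xx^\top$ to $V$ for each selected context $x$.

### 4.2 `SMix Bandit` Algorithm

> **Algorithm 2: `SMix Bandit`**
>
> Put $c_0=0$, $n_\ell=(T/K)^{1-2^{-\ell}}$ and $\lambda_\ell=64\sqrt{\kappa n_\ell/n_{\ell-1}}$. In phase $\ell=1,\dots,J$, do one of the following, stopping after round $T$.
>
> - *Selected log* ($\kappa=1$). Run Design$(c_{\ell-1},\lambda_\ell,n_\ell)$ on the incoming rounds.
> - *Full log* ($\kappa=24L$). In one batch, play $\theta=c_{\ell-1}$ and store as many context sets as Design needs. Run Design$(c_{\ell-1},\lambda_\ell,n_\ell)$ offline on these sets. In a second batch, replay the estimators that it drew.
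>
> Let $c_\ell$ be the ridge estimator with regularizer $\kappa$, computed from the live Design rounds or the replay rounds of this phase.

*Discussion of the algorithm.* A perturbation reveals only the arms that win under it, and long arms can mask slightly shorter ones. Each batch reduces the perturbation in the directions just seen, which lets other arms win. With the selected log, every such step costs a real batch. With the full log, the steps are carried out offline.

## 5 MAIN RESULTS

**Assumption 1 (Boundedness).** $\|X_{i,t}\|_2\le1$ and $\|\beta^*\|_2\le1$.

**Assumption 2 (Sub-Gaussian noise).** Given everything up to the choice of $a_t$, the noise satisfies $\mathbb Ee^{\nu\eta_t}\le e^{\nu^2/2}$ for all $\nu\in\mathbb R$.

**Assumption 3 (Context stochasticity).** Each $\mathcal X_t$ is drawn from one unknown distribution, independently of the past.

*Discussion of the assumptions.* These are the assumptions of Kim et al. (2023), with unit noise level and without their eigenvalue condition. The contexts within a round may be dependent, and a fixed set of arms is a special case.

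### 5.1 Regret Bound of `SMix Bandit`

**Theorem 5.1 (Selected log).** *Under Assumptions 1–3, `SMix Bandit` with the selected log uses at most $CH(\log\log T)^3$ batches, and*

$$\mathbb ER(T)\le C\sqrt{dmT\log T}\,(\log\log T)^3 .$$

**Theorem 5.2 (Full log).** *Under Assumptions 1–3, `SMix Bandit` with the full log uses at most $C\log\log T$ batches, and*

$$\mathbb ER(T)\le C\sqrt{dmT}\,\log T\,(\log\log T)^3 .$$

*Discussion on the regret bounds.* Up to logarithmic factors, $\sqrt{dmT}$ is the minimax rate among all algorithms, including fully sequential ones (Dani et al., 2008; He et al., 2022). Thus greedy selection, the selected log and batching can be imposed together at only a logarithmic cost in regret.

### 5.2 Regret Decomposition

Let $\Phi(\theta)=\mathbb E\max_iX_i^\top\theta$, where the expectation is over a fresh context set. Define

$$S(u)=\Phi(\beta^*+u)+\Phi(\beta^*-u)-2\Phi(\beta^*),\qquad \varepsilon(c)=S\big(2(c-\beta^*)\big).$$

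The function $S$ is even and convex, and $0\le S(u)\le2\,\mathbb E\max_i|X_i^\top u|\le2\|u\|_2$. It is a local version of the max-residual of Kim et al. (2023), in which clearly suboptimal arms do not count. For fixed $c$ and $\lambda$, we measure the perturbation in (1) by

$$F(V)=\mathbb E\Phi(c+\zeta)-\Phi(c).$$

**Lemma 5.3 (Regret decomposition).** *A round played with estimator (1) has expected regret at most $\varepsilon(c)+14F(V)$. A round played with $\theta=c$ has expected regret at most $\varepsilon(c)$. Moreover,*

$$\mathbb ES\big(\tfrac\lambda2V^{-1/2}Z\big)\le\tfrac12\varepsilon(c)+F(V). \tag{3}$$

The task is to make $F$ small in few batches. The difficulty is that $F$ involves all arms, while a batch controls only the arms selected under the previous covariance. The next theorem connects the two.

Fix one context set and a center $c$. Let $x(\theta)$ be the context selected by $\theta$, and put

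$$f(\Sigma)=\mathbb E\max_iX_i^\top(c+W\Sigma^{1/2}Z)-\max_iX_i^\top c .$$

**Theorem 5.4 (A bound along a chain of covariances).** *Let $\lambda^2I\succeq\Sigma_0\succeq\dots\succeq\Sigma_K\succ0$ be any matrices, and define*

$$e_b^2=m\,\mathbb E\big\|x(c+W\Sigma_{b-1}^{1/2}Z)\big\|_{\Sigma_b}^2+m\lambda^2T^{-2}.$$

*Then, for every $q\in[0,L]$,*

$$f(\Sigma_K)\le12e^{-q}f(\Sigma_0)+\frac{54e^{10q}}{K}\sum_{b=1}^Ke_b .$$

Each use of the theorem removes a fixed fraction of the logarithm of the ratio between $f$ and the statistical error. This gives the following guarantee.

**Lemma 5.5.** *Let $1\le n\le T/K$ and $s_0=1$. For $j=0,\dots,J$, the matrix $V^{(j)}$ after stage $j$ of Design$(c,\lambda,n)$ satisfies*

$$\mathbb EF(V^{(j)})\le C\lambda\sqrt{\frac{dmL}{Ks_j}} .$$

### 5.3 Matching Lower Bound

**Theorem 5.6.** *For every $\gamma\in(0,1/10]$, there is $c_\gamma>0$ with the following property. For every greedy algorithm with the selected log and $B\le c_\gamma H/\log\log T$ batches, there is an instance satisfying Assumptions 1–3 on which*

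$$\mathbb ER(T)\ge T^{1-\gamma}/5 .$$

*The instance has a fixed set of arms. If $N\ge T^2$, the same holds for the Gram log, and $\sum_iX_{i,t}X_{i,t}^\top$ is a positive multiple of the identity.*

For $d\le T^{1/3}$, the bound of Theorem 5.1 is $\tilde O(T^{5/6})$. Hence the number of batches needed for near-minimax regret with the selected log is between $\Omega(H/\log\log T)$ and $O(H(\log\log T)^3)$. By Theorem 5.2, this cost is caused by the missing contexts and not by greedy selection.

## 6 CONCLUSION

For greedy algorithms, unselected contexts replace adaptivity. Without them, about $H$ batches are necessary and sufficient for near-minimax regret. With them, order $\log\log T$ batches suffice. When the arms are numerous, their Gram matrix does not provide this saving.

## A MISSING PROOFS

### A.1 Technical lemmas

The results in this subsection are known in substance, and we prove them in the forms that we need. We often use the fact that, for convex $h$, the expectation $\mathbb Eh(\Sigma^{1/2}Z)$ is nondecreasing in $\Sigma$. We also use the bounds of Laurent and Massart (2000):

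$$\mathbb P\big(\chi_k^2< k-2\sqrt{kx}\big)\le e^{-x},\qquad \mathbb P\big(\chi_k^2> k+2\sqrt{kx}+2x\big)\le e^{-x}. \tag{4}$$

**Lemma A.1** (cf. Russo and Zou, 2016). *Every event $E$ of positive probability satisfies $\|\mathbb E[Z\mid E]\|_2^2\le2\log(1/\mathbb P(E))$. If $Z$ has dimension at most $d$, the vectors $v_1,\dots,v_N$ are fixed, and $i$ is a random index, then*

$$\mathbb E\,v_i^\top Z\le\sqrt{m\,\mathbb E\|v_i\|_2^2}.$$

*Proof.* With $\mu=\mathbb E[Z\mid E]$, Jensen's inequality gives $e^{\|\mu\|^2}\le\mathbb E[e^{\mu^\top Z}\mid E]\le e^{\|\mu\|^2/2}/\mathbb P(E)$. This is the first claim. With $p_j=\mathbb P(i=j)$, it implies

$$\mathbb E\,v_i^\top Z\le\sum_jp_j\|v_j\|_2\sqrt{2\log(1/p_j)}\le\sqrt{2\log N\cdot\mathbb E\|v_i\|_2^2}.$$

The Cauchy–Schwarz inequality gives the same bound with $d$ in place of $2\log N$. ∎

**Lemma A.2** (cf. Gopalan, 2026). *Let $x_1,\dots,x_n$ be fixed, and let each noise be 1-sub-Gaussian given the earlier ones. Let $V=\kappa I+\sum_tx_tx_t^\top$ with $\kappa\ge1$, and let $\hat\beta=V^{-1}\sum_tx_tY_t$. Then*

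$$\mathbb E\,\varepsilon(\hat\beta)\le\mathbb ES(16\sqrt\kappa\,V^{-1/2}Z).$$

*Proof.* Let $\eta$ be 1-sub-Gaussian, let $g\sim\mathcal N(0,1)$, and let $s\ge0$. The inequality $u_+\le e^{\nu u-1}/\nu$ with $\nu=1+s$ gives $\mathbb E(\eta-s)_+\le e^{-(1+s^2)/2}$. This is smaller than

$$\sqrt{2/\pi}\,e^{-s^2/16}\le\frac4{\sqrt{2\pi}}\int_0^\infty ve^{-(v+s/4)^2/2}dv=\mathbb E(4g-s)_+ .$$

The same holds for $-\eta$, and both variables are centered. Hence $\mathbb Eh(\eta)\le\mathbb Eh(4g)$ for every convex Lipschitz function $h$.

Write $\hat\beta-\beta^*=u+b$, with $u=V^{-1}\sum_tx_t\eta_t$ and $b=-\kappa V^{-1}\beta^*$. Then $\varepsilon(\hat\beta)\le\frac12S(4u)+\frac12S(4b)$. Replace the noises by independent copies of $4g$, starting from the last one. This gives $\mathbb ES(4u)\le\mathbb ES(16V^{-1/2}Z)$. By Jensen's inequality and evenness, $S(4b)\le\mathbb ES(4\sqrt{\pi/2}\,gb)$. Since $bb^\top\preceq\kappa V^{-1}$, the claim follows. ∎

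**Lemma A.3** (cf. Tropp, 2012; Goranci et al., 2026). *Let $x_1,\dots,x_n$ be adapted vectors of norm at most one, and let $\kappa\ge1$. Put $V_t=\kappa I+\sum_{s\le t}x_sx_s^\top$ and $\bar V_t=\kappa I+\sum_{s\le t}\mathbb E_{s-1}[x_sx_s^\top]$. Each of the relations $V_n\preceq2\bar V_n$ and $V_n\succeq\bar V_n/2$ fails with probability at most $(d+n)e^{-\kappa/8}$.*

*Proof.* Let $G_t=\bar V_t^{-1/2}V_t\bar V_t^{-1/2}$. Then $G_t=AG_{t-1}A^\top+uu^\top$, where $A=\bar V_t^{-1/2}\bar V_{t-1}^{1/2}$ is a predictable contraction and $u=\bar V_t^{-1/2}x_t$. We have $\mathbb E_{t-1}uu^\top=I-AA^\top$ and $\kappa\|u\|_2^2\le1$.

Fix $\sigma=\pm1$ and put $a=(e^\sigma-1)\kappa$, so that $e^{\sigma\kappa uu^\top}\preceq I+a\,uu^\top$. For a fixed symmetric $M$ and a random symmetric $X$, we have $\mathbb E\operatorname{tr}e^{M+X}\le\operatorname{tr}\exp(M+\log\mathbb Ee^X)$ (Tropp, 2012, Corollary 3.3). Therefore

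$$\mathbb E_{t-1}\operatorname{tr}e^{\sigma\kappa G_t}\le\operatorname{tr}\exp\big(\sigma\kappa AG_{t-1}A^\top+a(I-AA^\top)\big)\le\operatorname{tr}\big(Ae^{\sigma\kappa G_{t-1}}A^\top\big)+e^a\operatorname{tr}(I-AA^\top).$$

For the second step, evaluate the exponent on each of its eigenvectors. The result is a convex combination of $a$ and the eigenvalues of $\sigma\kappa G_{t-1}$, so Jensen's inequality applies.

The right side is at most $\operatorname{tr}e^{\sigma\kappa G_{t-1}}+e^a$. Since $G_0=I$ and $\sigma\kappa\le a$, we get $\mathbb E\operatorname{tr}e^{\sigma\kappa G_n}\le(d+n)e^a$. Markov's inequality finishes the proof, because $e-3$ and $e^{-1}-\frac12$ are both below $-\frac18$. ∎

### A.2 Proof of Theorems 5.1 and 5.2

**[Step 1. Counting batches]** Since $2^{-J}L\le1$, the last stage of phase $J$ has at least $JT/e^2\ge T$ rounds. So the horizon is reached within $J^3K$ batches with the selected log, and within $2J$ batches with the full log.

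Regret is nonnegative in every round, so we may analyze the algorithm without stopping it. In phase $\ell$, Design uses at most $2J^2Kn_\ell\le T^2$ context sets.

**[Step 2. Bounding the error of the centers]** Put $\varepsilon_\ell=\mathbb E\varepsilon(c_\ell)$. In phase $\ell$, let $V$ be the final matrix of Design, and let $V'$ be the regularized Gram matrix used for $c_\ell$.

With the selected log, $V'=V$. With the full log, the offline run and the replay apply the same estimators to fresh context sets. Apply Lemma A.3 to both runs, revealing each estimator before its context set. The two runs have the same matrix $\bar V_n$, so $V'\succeq V/4$ except with probability $2(d+T^2)T^{-3}\le4/T$.

Condition on the earlier phases and on all context sets and random draws of this phase. Design does not use rewards, so the selected contexts are now fixed. Later context sets and draws are independent of each noise and its past, so Lemma A.2 applies. On the exceptional event we use $S(u)\le2\|u\|_2$, and obtain

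$$\varepsilon_\ell\le\mathbb ES(32\sqrt\kappa\,V^{-1/2}Z)+128\sqrt d/T .$$

Convexity gives $S(au)\le aS(u)$ for $a\in[0,1]$. Take $a=64\sqrt\kappa/\lambda_\ell=\sqrt{n_{\ell-1}/n_\ell}$. By (3), Lemma 5.5 and $s_J\ge n_\ell/e$,

$$\sqrt{n_\ell}\,\varepsilon_\ell\le\tfrac12\sqrt{n_{\ell-1}}\,\varepsilon_{\ell-1}+C\sqrt{\kappa dmL/K}.$$

We have $n_0=1$, $\varepsilon_0\le4$ and $K\le6d$. Induction gives

$$\varepsilon_\ell\le C\sqrt{\kappa dmL/(Kn_\ell)}. \tag{5}$$

**[Step 3. Collecting the bounds]** The function $F$ is nonincreasing in $V$, and $s_j/\sqrt{s_{j-1}}\le2\sqrt{n_\ell}$. By Lemmas 5.3 and 5.5 and by (5), the expected regret of phase $\ell$ is at most

$$4J^2Kn_\ell\,\varepsilon_{\ell-1}+C\sum_{j=1}^JJKs_j\lambda_\ell\sqrt{\frac{dmL}{Ks_{j-1}}}\le CJ^2\sqrt{\kappa dmLK}\,\frac{n_\ell}{\sqrt{n_{\ell-1}}}=CJ^2\sqrt{\kappa dmLT}.$$

Summing over the $J$ phases proves both theorems. ∎

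### A.3 Proof of Lemma 5.3

Let $g(\theta)$ be the expected context selected by $\theta$, which is a subgradient of $\Phi$ at $\theta$. Put $g^*=g(\beta^*)$, $\xi=c-\beta^*$ and

$$D(u)=\Phi(\beta^*+u)-\Phi(\beta^*)-g^{*\top}u\ge0 .$$

Then $D$ is convex and $S(u)=D(u)+D(-u)$. The expected regret of $\theta$ is $r(\theta)=\Phi(\beta^*)-g(\theta)^\top\beta^*$. Since $\Phi(\beta^*+u)\ge g(\theta)^\top(\beta^*+u)$,

$$(g(\theta)-g^*)^\top u\le D(u)+r(\theta),$$

with equality at $u=\theta-\beta^*$. For $\theta=c+\zeta$, use the equality and then the inequality at $u=2\xi$:

$$r(\theta)\le(g(\theta)-g^*)^\top(\xi+\zeta)\le\tfrac12D(2\xi)+\tfrac12r(\theta)+(g(\theta)-g^*)^\top\zeta .$$

Taking $\zeta=0$ gives $r(c)\le\varepsilon(c)$. For $\zeta$ as in (1), we have $\mathbb E\zeta=0$ and

$$\mathbb E\,g(\theta)^\top\zeta\le\mathbb E\Phi(c+2\zeta)-\mathbb E\Phi(c+\zeta)\le7F(V).$$

The last step is (2) for the nonnegative function $w\mapsto\mathbb E\Phi(c+\lambda wV^{-1/2}Z)-\Phi(c)$. This proves the regret bound.

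For (3), Jensen's inequality in $W$ and $\mathbb EW\ge1$ bound the left side by $\mathbb ES(\zeta/2)=2\mathbb ED(\zeta/2)$. By convexity, this is at most

$$\mathbb ED(\xi+\zeta)+D(-\xi)=S(\xi)+F(V)\le\tfrac12\varepsilon(c)+F(V).\qquad∎$$

### A.4 Proof of Theorem 5.4

#### A.4.1 Stability of the selected arm

We first show that shrinking the perturbation in a subspace of small dimension cannot turn a rarely selected arm into a frequent one.

**Lemma A.4.** *Let $i(z)$ be the first maximizer among $N$ affine functions of $z$. Let $\Pi$ be an orthogonal projection of rank $k\le\min\{d,N\}/H$. For $q\in[0,L]$, put $\rho=e^{-q/H}$ and $Z_\rho=\rho\Pi Z+\Pi^\perp Z$, where $\Pi^\perp=I-\Pi$. Then every $h:[N]\to[0,1]$ satisfies*

$$\mathbb Eh(i(WZ_\rho))\le e^{17q}\big(\mathbb Eh(i(WZ))+T^{-2}\big).$$

*Proof.* Put $\delta=q/H$. The logarithm of the density of $Z_\rho$ relative to that of $Z$, evaluated at $Z_\rho$, is

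$$k\delta-\tfrac12(1-\rho^2)\|\Pi Z\|_2^2. \tag{6}$$

*Case $H=\sqrt{\min\{d,N\}}$.* Here $k\le H$, so (6) is at most $q$, and the claim follows.

*Case $H=(dL)^{1/3}$.* Here $k\le H^2/L$. We have $\delta-\delta^2\le\frac12(1-\rho^2)\le\delta$. By (4), except with probability $T^{-2}$, the quantity (6) is at most $k\delta^2+2\delta\sqrt{2kL}\le4q$. The claim follows.

*Case $H=\log(NT)$.* Here $\delta\le1$, so $s:=\rho^{-2}-1\le7\delta$. Let $E$ be a convex set with $p=\mathbb P(Z\in E)>0$. By Prékopa's theorem, $y\mapsto\log\mathbb P(Z+y\in E)$ is concave. Its gradient at zero is $\mu=\mathbb E[Z\mid Z\in E]$. The vector $Z_\rho/\rho$ has the law of $Z+\sqrt s\,\Pi^\perp Z'$, with $Z'$ an independent copy of $Z$. Lemma A.1 therefore gives

$$\mathbb P(Z_\rho/\rho\in E)\le p\,e^{s\|\mu\|^2/2}\le p^{1-s}.$$

For $\alpha\in(0,1)$, we have $\min\{1,p^{1-s}\}\le\alpha^{-s}(p+\alpha)$. Taking $\alpha=1/(NT^2)$ yields

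$$\mathbb P(Z_\rho/\rho\in E)\le e^{14q}(p+\alpha),$$

which also holds if $p=0$. For fixed $w>0$, apply this to the $N$ convex sets $\{z:i(wz)=j\}$ and sum with weights $h(j)$. Then average over $W$. By (2), replacing $WZ_\rho/\rho$ by $WZ_\rho$ costs a factor at most $\rho^{-3}\le e^{3q}$. ∎

#### A.4.2 Proof of Theorem 5.4

The function $f$ is nonnegative and nondecreasing, so the case $q=0$ is trivial. By (2),

$$f(a^2\Sigma)\le a^3f(\Sigma)\qquad(a\ge1). \tag{7}$$

All quantities in the theorem depend only on the compressions of the matrices $\Sigma_b$ to the span of the contexts. We work in this span, whose dimension is at most $d_0=\min\{d,N\}$. Put

$$f_b=f(\Sigma_b),\qquad\rho=e^{-q/H},\qquad\tau=e^{-q}/3\le\rho/3,\qquad\Sigma_*=\tau^4\Sigma_0 .$$

**[Step 1. Counting the contracted directions]** Fix $b$ and change coordinates so that $\Sigma_{b-1}=I$. Let $A\preceq I$ and $A_*$ represent $\Sigma_b$ and $\Sigma_*$ in these coordinates. The contexts become $v_i=\Sigma_{b-1}^{1/2}X_i$, and $\|v_i\|_A=\|X_i\|_{\Sigma_b}\le\lambda$. For a covariance $Q$ in the new coordinates,

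$$f(Q)=\mathbb E\phi(WQ^{1/2}Z),\qquad\phi(z)=\max_i(v_i^\top z-\Delta_i),$$

where $\Delta_i=\max_jX_j^\top c-X_i^\top c\ge0$.

Let $\Pi$ project onto the eigenvectors of $A+A_*$ with eigenvalue at most $\tau^2$, and let $k_b$ be its rank. We have $A+A_*\preceq I+A_*$. On the range of $\Pi$, the ratio of these two quadratic forms is at most $\tau^2$. The Courant–Fischer theorem gives

$$\frac{\det(\Sigma_b+\Sigma_*)}{\det(\Sigma_{b-1}+\Sigma_*)}\le\tau^{2k_b}.$$

The product of the left sides over $b$ is at least $(\tau^4/(1+\tau^4))^{d_0}\ge\tau^{5d_0}$. Hence $\sum_bk_b\le\frac52d_0$.

Call $b$ *good* if $k_b\le d_0/H$. Since $K\ge5H$, at least $2H$ indices are good. In Steps 2 and 3, we fix a good index.

**[Step 2. A contraction inequality]** Let $M=\rho\Pi+\Pi^\perp$, so that $Z_\rho=MZ$. Since $\|\Pi A\Pi\|\le\tau^2$,

$$\|A^{1/2}M^{-2}A^{1/2}\|\le1+(\rho^{-2}-1)\tau^2\le1+(1-\rho^2)/9=:a^2 .$$

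Thus $A\preceq a^2M^2$, and (7) gives $f_b\le a^3f(M^2)$. Note that $a^3\le\min\{2,\rho^{-1/2}\}$.

Let $i$ be the arm selected at $WZ_\rho$. From $Z_\rho=\rho Z+(1-\rho)\Pi^\perp Z$ and $\Delta_i\ge0$,

$$\phi(WZ_\rho)=Wv_i^\top Z_\rho-\Delta_i\le\rho\,\phi(WZ)+(1-\rho)Wv_i^\top\Pi^\perp Z .$$

Taking expectations,

$$f(M^2)\le\rho f_{b-1}+(1-\rho)\,\mathbb E\big[Wv_i^\top\Pi^\perp Z\big]. \tag{8}$$

**[Step 3. Bounding the last term in (8)]** Split $\Pi^\perp Z=u+u_*$, where

$$u=A(A+A_*)^{-1}\Pi^\perp Z,\qquad u_*=A_*(A+A_*)^{-1}\Pi^\perp Z .$$

By the choice of $\Pi$, we have $(A+A_*)^{-1}\Pi^\perp(A+A_*)^{-1}\preceq\tau^{-2}(A+A_*)^{-1}$. Therefore

$$\operatorname{Cov}(u)\preceq\tau^{-2}A,\qquad\operatorname{Cov}(u_*)\preceq\tau^{-2}A_* .$$

For $u$, apply Lemma A.1 given $W$, then the Cauchy–Schwarz inequality, and then Lemma A.4 with $h(j)=\|v_j\|_A^2/\lambda^2$:

$$\mathbb E[Wv_i^\top u]\le\tau^{-1}\sqrt{2m\,\mathbb E\|v_i\|_A^2}\le\sqrt2\,\tau^{-1}e^{17q/2}e_b .$$

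For $u_*$, use that $v_i$ is a subgradient of $\phi$ at $WZ_\rho$:

$$\mathbb E[Wv_i^\top u_*]\le\tau\,\mathbb E\phi\big(W(Z_\rho+u_*/\tau)\big)-\tau f(M^2).$$

In the original coordinates, both $Z_\rho$ and $u_*/\tau$ have covariance at most $\Sigma_0$. Their sum is a centered Gaussian vector with covariance at most $4\Sigma_0$. By (7), the right side is at most $8\tau f_0$.

**[Step 4. Collecting the bounds]** For every good index,

$$f_b\le\rho^{1/2}f_{b-1}+2(1-\rho)\big(8\tau f_0+\sqrt2\,\tau^{-1}e^{17q/2}e_b\big).$$

For the other indices, $f_b\le f_{b-1}$. Unroll the recursion, using $(1-\rho)/(1-\rho^{1/2})\le2$ and $1-\rho\le q/H$:

$$f_K\le\rho^Hf_0+32\tau f_0+\frac{9q\,e^{19q/2}}H\sum_be_b .$$

The theorem follows from $\rho^H=e^{-q}$, $q\le e^{q/2}$ and $K\le6H$. ∎

### A.5 Proof of Lemma 5.5

By Lemma A.1, $F(\kappa I)\le\frac98\lambda\sqrt m$. This settles $j=0$, because $K\le6d$.

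**[Step 1. One group of batches]** Consider $K$ consecutive batches of length $s=s_j$, with matrices $V_0\preceq\dots\preceq V_K$. Apply Theorem 5.4 with $\Sigma_b=\lambda^2V_b^{-1}$ to an independent context set. The average of $f(\Sigma_b)$ over this set is $F(V_b)$.

Given $V_{b-1}$, the contexts $x_1,\dots,x_s$ selected in batch $b$ are i.i.d. Let $x'$ be one more copy, and put $U_t=V_{b-1}+\sum_{r<t}x_rx_r^\top\preceq V_b$. Then

$$\mathbb E\|x'\|_{V_b^{-1}}^2\le\frac1s\sum_t\mathbb E\|x'\|_{U_t^{-1}}^2=\frac1s\sum_t\mathbb E\|x_t\|_{U_t^{-1}}^2\le\frac2s\,\mathbb E\log\frac{\det V_b}{\det V_{b-1}} .$$

The last step is the elliptical potential bound (Abbasi-Yadkori et al., 2011), which follows from $y\le2\log(1+y)$ on $[0,1]$. The logarithms sum to at most $d\log(1+T^2)\le3dL$. Since $Ks\le T^2$, the Cauchy–Schwarz inequality gives

$$\frac1K\sum_b\mathbb Ee_b\le\bar e:=\lambda\sqrt{7dmL/(Ks)} .$$

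**[Step 2. Iterating over the groups]** Stage $j$ consists of $J$ such groups. Let $y_r=\max\{1,\mathbb EF/\bar e\}$, where $F$ is evaluated after $r$ groups. The sequence is nonincreasing and $y_0\le T$. We may therefore take $e^q=y_{r-1}^{1/11}$ in Theorem 5.4, which gives $y_r\le66\,y_{r-1}^{10/11}$. Hence

$$\log y_J\le11\log66+(10/11)^JL\le11\log66+1.\qquad∎$$

### A.6 Proof of Theorem 5.6

Below, $c$ is a small constant that depends on $\gamma$. Since $1\le B\le c_\gamma\sqrt T$, we may assume that $T$ is large in terms of $\gamma$. It suffices to treat two cases:

- (a) $B\le c\min\{\sqrt d,\sqrt N,L/\log L\}$;
- (b) $L\le B\le cH'$, where $H'=\min\{(dL)^{1/3},\log N\}$.

Indeed, if $cH'\ge2L$, then $H\le2H'$, and we may increase $B$ to $\lfloor cH'\rfloor$. Otherwise $H\le(1+2/c)L$, and (a) holds for small $c_\gamma$. In both cases $B\le\sqrt T$. Put $\rho=T^{-\gamma/B}$.

**[Step 1. Choosing the parameters]** We choose integers $k$ and $M$ with

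$$(B+1)k\le d,\qquad2(B+1)M\le N,\qquad2(B+1)Me^{-k/8}\le1/20. \tag{9}$$

Let $g\sim\mathcal N(0,I_k)$, and let $\mu$ be the largest absolute value of $M$ independent standard normal variables. We also need a number $a>0$ such that

$$\rho a\le\|g\|_2\,\mu\le a\quad\text{and}\quad\mu\ge T^{-1/10} \tag{10}$$

hold with probability at least $1-4T^{-3}$.

In case (a), take $k=M=\lceil12B/\gamma\rceil\le L$, which satisfies (9). Each of $\|g\|_2$ and $\mu$ is below $\rho^{1/4}$ with probability at most $\rho^{k/4}\le T^{-3}$. By (4), each exceeds $4\sqrt L$ with probability at most $T^{-3}$. Since $\rho^{-1/2}=e^{\gamma L/(2B)}\ge16L$, we may take $a=16L$.

In case (b), put

$$\epsilon=\frac{\gamma L}{5B}\le\frac1{50},\qquad k=\lceil25L/\epsilon^2\rceil,\qquad M=\lceil T^{2/\epsilon}\rceil,\qquad\mu_0=\sqrt{2\log M}.$$

Then $k=O(B^2/(\gamma^2L))$ and $\log M=O(B/\gamma)$, and (9) holds. By (4), $\|g\|_2/\sqrt k$ lies in $[1-\epsilon,1+\epsilon]$ except with probability $2T^{-3}$. For $y\ge1$, the standard normal tail at $y$ lies between $e^{-y^2/2}/(6y)$ and $e^{-y^2/2}$. Hence

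$$\mathbb P\big(\mu>(1+\epsilon)\mu_0\big)\le2M^{-2\epsilon}\le T^{-3},\qquad\mathbb P\big(\mu<(1-\epsilon)\mu_0\big)\le e^{-M^\epsilon/(6\mu_0)}\le T^{-3}.$$

Since $\big(\frac{1-\epsilon}{1+\epsilon}\big)^2\ge e^{-5\epsilon}=\rho$, we may take $a=(1+\epsilon)^2\sqrt k\,\mu_0$.

**[Step 2. A random instance]** Let $(U_1,\dots,U_{B+1})$ be a uniformly random orthonormal basis of the first $(B+1)k$ coordinates, divided into matrices with $k$ columns each. Let $G_{j,i}\sim\mathcal N(0,I_k)$ be independent. Block $j$ consists of the arms

$$\pm\frac{\rho^{j-1}}{2\sqrt k}\,U_jG_{j,i},\qquad i\in[M].$$

Block 0 consists of enough zero vectors to make $N$ arms in total. The arms are indexed in increasing order of blocks, and the same set is offered in every round. Let $\beta^*$ be the unit vector in the direction of $U_{B+1}G_{B+1,1}$, and let the noise be standard normal.

Let $\mathcal G$ be the event that every $\|G_{j,i}\|_2$ lies in $[\sqrt k/2,2\sqrt k]$. By (4) and (9), it has probability at least $19/20$. On $\mathcal G$, Assumption 1 holds and the best mean reward is at least $T^{-\gamma}/4$. Every arm outside block $B+1$ has mean reward zero.

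**[Step 3. Each batch reveals at most one block]** Consider an auxiliary run in which the maximization in batch $b$ is restricted to blocks $0,\dots,b$. Its rewards are pure noise. The estimators drawn at the start of batch $b$ are therefore functions of $(U_j,G_{j,\cdot})_{j<b}$, the noise and the internal randomness. Condition on these variables and fix one such estimator $\theta$.

If $\theta$ is orthogonal to $U_b,\dots,U_{B+1}$, all arms in blocks $j\ge b$ have score zero. Otherwise, $(U_j^\top\theta)_{j\ge b}$ is uniform on a sphere. It can then be written as a positive random multiple of a standard Gaussian vector $(g_j)_{j\ge b}$. Up to a common positive factor, the best score in block $j\ge b$ is $\rho^{j-1}\|g_j\|_2\,\mu_j$, where $\mu_j$ has the law of $\mu$. If (10) holds for all these blocks, no later block beats block $b$.

Take a union bound over $B$ batches, $T$ estimators per batch and $B+1$ blocks. Except with probability $8/T\le1/20$, the first maximizer in batch $b$ always lies in blocks $0,\dots,b$. On this event, the true run equals the auxiliary run and never selects block $B+1$.

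This event and $\mathcal G$ occur together with probability at least $0.9$. Some fixed instance in $\mathcal G$ therefore has

$$\mathbb ER(T)\ge0.9\,T^{1-\gamma}/4\ge T^{1-\gamma}/5 .$$

**[Step 4. Making the Gram matrix uninformative]** Suppose that $N\ge T^2$. On $\mathcal G$, the Gram matrix $\Gamma_j$ of block $j$ satisfies

$$2MU_jU_j^\top-\Gamma_j=\sum_{l=1}^k\sigma_lw_lw_l^\top,\qquad0\le\sigma_l\le2M,$$

for orthonormal vectors $w_l$ in the range of $U_j$. Add to block $j$ a total of $Q=\lceil8kMT^{2/5}\rceil$ copies of each vector $\sqrt{\sigma_l/Q}\,w_l$. If a block violates the norm bounds in $\mathcal G$, add zero vectors to it instead. Put $2M$ copies of each unused coordinate vector in block 0.

On $\mathcal G$, the Gram matrix of all arms is now $2MI_d$. The construction uses at most $13dkMT^{2/5}$ arms before block 0 is filled with zeros. This number is at most $T^2$ in case (a) and at most $e^{O(B/\gamma)}$ in case (b), so it is at most $N$.

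The arms added to block $j\ge1$ depend only on that block. Their norms are at most $T^{-1/5}/(2\sqrt k)\le\rho^{j-1}T^{-1/10}/(2\sqrt k)$. Under (10), they do not change the best score of the block. Step 3 applies unchanged, with the constant matrix $2MI_d$ reported in the auxiliary run. ∎

### A.7 An instance on which `HyRan Bandit` has linear regret

Let $d=N=2$, let the contexts be the two coordinate vectors, let $\beta^*=(1/2,3/4)$, and let the noise be zero. The assumptions of Kim et al. (2023) hold with $\phi^2=1/2$. Run their Algorithm 1 with $p\in[1/2,1)$, and label the arms so that the initial tie goes to arm 1.

All Gram matrices are diagonal. While only arm 1 has been selected, the second coordinates of the estimator and of the imputation estimator $\check\beta$ are zero. The pseudo reward of arm 1 is

$$\frac1{2p}-\Big(\frac1p-1\Big)\check\beta_1,$$

which lies in $(0,\frac1{2p}]$ whenever $0\le\check\beta_1<\frac1{2p}$. The latter condition persists, because $\check\beta_1$ is a shrunken average of past rewards and pseudo rewards. So the first coordinate of the estimator stays positive, arm 2 is never selected, and $R(T)=T/4$.

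The step that fails in their proof treats the weights $1-\mathbb I(h_\tau=i)/\pi_{i,\tau}$ as centered after conditioning on the set of rounds with $h_\tau=a_\tau$.

## B LIMITATIONS

1. The upper and lower bounds on the number of batches differ by a factor $(\log\log T)^4$. The regret bounds hold in expectation, their constants are large, and we report no experiments.
2. The lower bound concerns greedy algorithms with a fixed tie-breaking order. The order plays no role when the estimators have a density. However, the bound does not cover a learner that can also request a uniformly random arm.
3. For $N<T^2$, we do not determine the number of batches needed with the Gram log.
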